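\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sU}{\mathsf{U}}\newcommand{\sV}{\mathsf{V}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\uf}[1]{_{\langle #1\rangle}}
\newcommand{\ui}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\rtt}{\operatorname{rank}_{\rm TT}}
\DeclareMathOperator{\rank}{rank}
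\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{An Eckart--Young--Mirsky Theorem for Tensor Train Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated SVD of a matrix is a best low-rank approximation in all unitarily invariant norms at once. For tensor trains, the standard guarantees concern the Frobenius norm, which says little about noisy data with heavy-tailed spectra. We prove a tensor train counterpart of the matrix theorem. For every tensor of order $N$ and every $r$, there is one tensor train of rank $O(Nr\varepsilon^{-5}\log^4(Nr/\varepsilon))$ whose error, in every unitarily invariant norm of every unfolding, is at most $4+\varepsilon$ times that of the best rank-$r$ tensor train for that norm and that unfolding. Its Frobenius error is at most $1+\varepsilon$ times the rank-$r$ optimum, and it can be computed deterministically in polynomial time. The rank is optimal up to logarithms, because every constant factor requires rank $\Omega(Nr\log r)$. The constant $4$ cannot be replaced by $1$. For a fixed weighting of the unfoldings, the factor $N$ in the rank disappears. In contrast, TT-SVD and its randomized block Krylov variant can lose a factor of order $\sqrt r$ in the spectral norm at any output rank.
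\end{abstract}

\noindent\textbf{Keywords:} Tensor train decomposition, unitarily invariant norm, spectral norm, majorization, Sylvester equation

\noindent\textbf{MSC Classification:} 15A69, 15A60, 65F55, 68W25

\section{Introduction}\label{sec:intro}

Videos, hyperspectral images and many-body wave functions are multiway arrays that usually have to be compressed before they can be analyzed. Among the low-rank models used for this purpose \cite{Kolda}, the tensor train (TT) decomposition \cite{Oseledets} is attractive because its storage is linear in the order $N$ and its ranks are the ranks of $N-1$ unfolding matrices.

For a matrix, one truncated singular value decomposition (SVD) is optimal in every unitarily invariant norm \cite{EY,Mirsky}. This matters for noisy data. When the singular values have a heavy tail, even the zero matrix may be almost optimal in the Frobenius norm, whereas a spectral norm bound forces the signal to be recovered down to the noise level. Subspace iteration \cite{HMT} and the block Krylov iteration of Musco and Musco \cite{Musco} are designed to deliver such bounds.

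The corresponding theory for tensor trains has been developed in the Frobenius norm. Oseledets \cite{Oseledets} showed that TT-SVD is within a factor $\sqrt{N-1}$ of the optimum. Huber et al.\ \cite{Huber} and Cazeaux et al.\ \cite{Cazeaux} analyzed randomized sweeps. Mahankali et al.\ \cite{MWZ} reached the factor $1+\varepsilon$ with output rank $O(Nr/\varepsilon)$ up to a logarithm. Recently, Cedillo Vayson de Pradenne and Cotler \cite{CC} reached it with rank $O(r/\varepsilon)$. Results of other kinds include the estimation bounds of Zhou et al.\ \cite{Zhou} for strong signals and the entrywise bounds of Budzinskiy \cite{Budzinskiy}.

Our starting point is the work of Yu et al.\ \cite{Yu}. To cope with heavy-tailed noise, they used block Krylov iteration at every step of the sweep (TT-rBKI) and observed accuracy close to that of TT-SVD. Their analysis adds up the step errors by the Pythagorean identity, so it again concerns the Frobenius norm. This leaves a basic question. Do the guarantees that make the SVD useful for noisy matrices hold for tensor trains at all? They do not hold for these sweeps, as we show in Section~\ref{sec:examples}. The reason is that many small singular values discarded at one unfolding can add up to one large singular value of the error at another.

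In this paper we answer the question affirmatively. For every tensor $\cA$ and every $r$, we construct a tensor train $\cB$ of rank $O(Nr\varepsilon^{-5}\log^4(Nr/\varepsilon))$ such that
\begin{equation}\label{eq:intro}
\ui{(\cA-\cB)\uf{k}}\le(4+\varepsilon)\min_{\rtt(\cX)\le r}\ui{(\cA-\cX)\uf{k}}
\end{equation}
for every unfolding $k$ and every unitarily invariant norm. The minimizer on the right may change with $k$ and with the norm, while $\cB$ stays the same. The rank bound does not depend on the mode sizes, on singular value gaps or on a condition number. To our knowledge, even the existence of such a $\cB$ was not known. We also prove that a rank increase of order $N\log r$ and a constant larger than one are both unavoidable.

The construction has two stages. The first enlarges nested subspaces until no rank-$r$ enlargement can appreciably lower the singular values of the residual. It yields a different good approximation for each unfolding. The second stage merges these approximations by solving a convex problem that has no rank constraint. The main observation is that the minimizer satisfies a Sylvester equation with a low-rank right-hand side at every unfolding, and hence has low numerical TT rank.

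Several ingredients come from earlier work. Lemma~\ref{lem:sweep} adapts the shrinking sweep of \cite{CC}, which is related to Frequent Directions \cite{Liberty}. Enrichment by residuals is familiar from \cite{AMEn}, log-determinants as a measure of rank from \cite{Fazel}, and approximate majorization as a route to many objectives at once from \cite{Goel}. Singular value decay for Sylvester equations is classical \cite{Penzl,BT}, and Shi and Townsend \cite{ST} applied it to tensors that solve a given linear equation. Iteration with rank truncation is studied in \cite{HKT}.

Section~\ref{sec:pre} collects notation and known tools. Section~\ref{sec:method} gives the method and proves its error bound. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:con} concludes.

\begin{table}[htbp]
\centering
\caption{Main notations.}\label{tab:notation}
\begin{tabular}{c|c}
\hline
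Symbol & Meaning\\
\hline
$X$, $\cX$ & matrix, tensor\\
$\cX\uf{k}$ & $k$-th unfolding of $\cX$\\
$\TT_r$ & set of tensors of TT rank at most $r$\\
$\sigma_i(X)$ & $i$-th largest singular value, zero for $i>\rank X$\\
$\|X\|_2$, $\|X\|_F$, $\|X\|_*$ & spectral, Frobenius and nuclear norms\\
$\|X\|_{(m)}$ & Ky Fan norm $\sigma_1(X)+\dots+\sigma_m(X)$\\
$\ui{X}$ & a unitarily invariant norm\\
$x_+$ & $\max\{x,0\}$, applied to the eigenvalues of a symmetric matrix\\
\hline
\end{tabular}
\end{table}

\section{Preliminary}\label{sec:pre}

\subsection{Notations and basic operations}

Table~\ref{tab:notation} lists our symbols. Tensors lie in $\R^{I_1\times\dots\times I_N}$ with $N\ge2$. For a \emph{cut} $k\in\{1,\dots,N-1\}$, the unfolding $\cX\uf{k}$ has rows indexed by $(i_1,\dots,i_k)$ and columns by $(i_{k+1},\dots,i_N)$, both in lexicographic order. We put $\rtt(\cX)=\max_k\rank\cX\uf{k}$. For square matrices $S$ and $T$, different cuts are related by
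\begin{equation}\label{eq:rule}
\begin{aligned}
\cZ\uf{j}=S\cY\uf{j}&\ \Longrightarrow\ \cZ\uf{k}=(S\otimes\Id)\cY\uf{k}&&\text{for }k\ge j,\\
\cZ\uf{j}=\cY\uf{j}T&\ \Longrightarrow\ \cZ\uf{k}=\cY\uf{k}(\Id\otimes T)&&\text{for }k\le j.
\end{aligned}
\end{equation}

\begin{definition}[Chains]
A \emph{left chain} $\sU$ is a sequence of subspaces $\sU_k\subseteq\sU_{k-1}\otimes\R^{I_k}$, where $\sU_0=\R$. A \emph{right chain} $\sV$ is a sequence of subspaces $\sV_k\subseteq\R^{I_{k+1}}\otimes\sV_{k+1}$, where $\sV_N=\R$. We write $P_k,P_k',P_k^*$ and $Q_k$ for the orthogonal projectors onto $\sU_k,\sU_k',\sU_k^*$ and $\sV_k$.
\end{definition}

Sums and inclusions of chains are taken cut by cut. A sum of left chains is a left chain. The column spaces of the unfoldings of a tensor $\cX$ form a left chain, denoted by $\sU^{\cX}$.

\begin{definition}[Weighted unfoldings]
A \emph{weight vector} is a vector $w\in[0,1]^{N-1}$ with $\max_kw_k=1$. It defines the block diagonal matrix $D_w(\cX)=\bigoplus_{k}w_k\cX\uf{k}$.
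\end{definition}

If $w$ is the $k$-th coordinate vector, $D_w(\cX)$ has the singular values of $\cX\uf{k}$. In general, $\|D_w(\cX)\|_2=\max_kw_k\|\cX\uf{k}\|_2$, and $\|D_w(\cX)\|_*=\sum_kw_k\|\cX\uf{k}\|_*$ is the TT nuclear norm used in \cite{Bengua}.

We use standard singular value inequalities from \cite{Bhatia}. In particular, Ky Fan's dominance theorem states that if $\|X\|_{(m)}\le C\|Y\|_{(m)}$ for all $m$, then $\ui{X}\le C\ui{Y}$ for every unitarily invariant norm. Running times refer to exact arithmetic, with an SVD counted as polynomial in the size of the matrix. All constants in $O(\cdot)$ are absolute.

\subsection{TT-SVD}

TT-SVD with rank $R$ starts from $\cZ^{0}=\cZ$ and, for $k=1,\dots,N-1$, obtains $\cZ^{k}$ from $\cZ^{k-1}$ by truncating the SVD of the $k$-th unfolding to $R$ terms. We denote its output $\cZ^{N-1}$ by $\mathrm{TT}_R(\cZ)$.

\begin{theorem}[See \cite{Oseledets}]\label{thm:ttsvd}
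We have $\mathrm{TT}_R(\cZ)\in\TT_R$ and $\|\cZ-\mathrm{TT}_R(\cZ)\|_F^2\le\sum_{k}\sum_{i>R}\sigma_i^2(\cZ\uf{k})$.
\end{theorem}

We need two further facts about TT-SVD. The first provides a rough starting point.

\begin{lemma}\label{lem:start}
Let $w$ be a weight vector and choose $k$ with $w_k=1$. Let $\tilde\cA\uf{k}$ be the rank-$r$ truncated SVD of $\cA\uf{k}$. Put $\cY_w=\mathrm{TT}_r(\tilde\cA)$ and $\lambda_w=\|D_w(\cA-\cY_w)\|_2$. Then
\[
\lambda_w\le5\sqrt{Nr}\,\|D_w(\cA-\cX)\|_2\qquad\text{for all }\cX\in\TT_r.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\|D_w(\cA-\cX)\|_2$. The matrix $(\tilde\cA-\cX)\uf{k}$ has rank at most $2r$ and spectral norm at most $2\alpha$. Theorem~\ref{thm:ttsvd} gives
\[
\|\cY_w-\cX\|_F\le(1+\sqrt{N-1})\|\tilde\cA-\cX\|_F\le\sqrt{2N}\cdot2\sqrt{2r}\,\alpha.
\]
Hence $\lambda_w\le\alpha+4\sqrt{Nr}\,\alpha$.
\end{proof}

\begin{lemma}\label{lem:trunc}
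For all tensors $\cZ$ and $\cX$,
\[
\|\mathrm{TT}_R(\cZ)-\cX\|_F^2\le\|\cZ-\cX\|_F^2+2NR^{-1/2}\|\cZ\|_F\max_k\|\cX\uf{k}\|_*.
\]
\end{lemma}

\begin{proof}
The discarded part $\cE=\cZ^{k-1}-\cZ^k$ is orthogonal to $\cZ^k$, and $\|\cE\uf{k}\|_2\le R^{-1/2}\|\cZ\|_F$. Therefore
\[
\|\cZ^k-\cX\|_F^2-\|\cZ^{k-1}-\cX\|_F^2=2\langle\cE,\cX\rangle-\|\cE\|_F^2\le2R^{-1/2}\|\cZ\|_F\|\cX\uf{k}\|_*.
\]
Now sum over $k$.
\end{proof}

\subsection{Sylvester equations}

The following is an elementary form of the bounds in \cite{Penzl,BT}.

\begin{lemma}\label{lem:adi}
Let $S$ and $T$ be symmetric with eigenvalues in $[a,2^\ell a]$, where $a>0$ and $\ell\ge1$ is an integer. Suppose that $\rank(SZ+ZT)\le p$. Then, for every integer $n\ge0$, $Z$ is within Frobenius distance $9^{-n}\|Z\|_F$ of a matrix of rank at most $p\ell n$. Moreover, $\|Z\|_*\le2\sqrt{p\ell}\,\|Z\|_F$.
\end{lemma}

\begin{proof}
For $\tau>0$, put $\varphi_\tau(x)=(x-\tau)/(x+\tau)$ and $Z'=\varphi_\tau(S)Z\varphi_\tau(T)$. Both
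\[
Z-Z'=2\tau(S+\tau\Id)^{-1}(SZ+ZT)(T+\tau\Id)^{-1}
\]
and $SZ'+Z'T=\varphi_\tau(S)(SZ+ZT)\varphi_\tau(T)$ have rank at most $p$. Apply this step with $\tau=a,2a,\dots,2^{\ell-1}a$. At each $x\in[a,2^\ell a]$, all factors $|\varphi_\tau(x)|$ are at most $1$, and one of them is at most $1/3$. One cycle therefore subtracts a matrix of rank at most $p\ell$ and divides the Frobenius norm by at least $9$. Repeating it $n$ times proves the first claim. It follows that the singular values with indices in $(p\ell n,p\ell(n+1)]$ sum to at most $\sqrt{p\ell}\,9^{-n}\|Z\|_F$, which proves the second.
\end{proof}

\section{Proposed Enrichment and Gluing Method for TT Approximation}\label{sec:method}

Algorithm~\ref{alg:main} describes the method, which we call TT-EG. It uses three procedures, \textsc{Extend}, \textsc{Enrich} and \textsc{Glue}, defined in Sections~\ref{sec:extend}--\ref{sec:glue}. Steps 2--4 compute one left chain and one right chain. Step 5 forms a tensor train $\cW_k$ that is accurate at cut $k$ but may be poor at other cuts. Step 6 merges the $\cW_k$.

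\begin{algorithm}[htbp]
\caption{TT approximation by enrichment and gluing (TT-EG)}\label{alg:main}
\begin{algorithmic}[1]
\Require Tensor $\cA$, target rank $r\ge1$, accuracy $\varepsilon\in(0,1]$, and $L\ge1$ weight vectors.
\Ensure A tensor train $\cB$.
\State If $\cA\in\TT_r$, return $\cA$. Otherwise put $\delta=\varepsilon/21$.
\State For each weight vector $w$, compute the left chain \textsc{Enrich}$(\cA,w,r,\delta)$. Let $\sU$ be their sum.
\State Compute a right chain $\sV$ in the same way, with the modes and the weights in reverse order.
\State Replace $\sU$ by \textsc{Extend}$(\sU,\text{columns of }\cA\uf{N-1},\lceil2r/\delta^2\rceil)$. Put $s=\max_k(\dim\sU_k+\dim\sV_k)+1$.
\State Define $\cW_k$ by $(\cW_k)\uf{k}=P_k\cA\uf{k}Q_k$, and $\cB_0$ by $(\cB_0)\uf{N-1}=P_{N-1}\cA\uf{N-1}$.
\State \textbf{return} $\cB={}$\textsc{Glue}$(\cA,\cB_0,(\cW_k),\nu)$ with $\nu=\delta/(10N\sqrt{Nrs})$.
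\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error bound of TT-EG]\label{thm:main}
The output of Algorithm~\ref{alg:main} has
\[
\rtt(\cB)=O\big(Lr\varepsilon^{-5}\log^4(LNr/\varepsilon)\big).
\]
For each of the $L$ weight vectors $w$, every $\cX\in\TT_r$ and every unitarily invariant norm,
\begin{equation}\label{eq:main}
\ui{D_w(\cA-\cB)}\le(4+\varepsilon)\ui{D_w(\cA-\cX)}.
\end{equation}
Moreover, $\|\cA-\cB\|_F\le(1+\varepsilon)\|\cA-\cX\|_F$. The algorithm is deterministic. If $\cA$ is given as a tensor train of rank $R_{\cA}$, its running time is polynomial in $N$, $\max_kI_k$, $R_{\cA}$, $r$, $L$ and $1/\varepsilon$.
\end{theorem}

A dense tensor can first be converted to TT format exactly, so in that case the time is polynomial in its number of entries and the other parameters.

\begin{corollary}\label{cor:main}
For every $\cA$, $r\ge1$ and $\varepsilon\in(0,1]$, the following can be computed in polynomial time.
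\begin{enumerate}
\item[(a)] A tensor train $\cB$ of rank $O(Nr\varepsilon^{-5}\log^4(Nr/\varepsilon))$ that satisfies \eqref{eq:intro} for all cuts and all unitarily invariant norms. If $\cA=\cX+\cE$ with $\cX\in\TT_r$ and arbitrary noise $\cE$, then $\ui{(\cB-\cX)\uf{k}}\le(5+\varepsilon)\ui{\cE\uf{k}}$ for all these cuts and norms.
\item[(b)] For one given $w$, a tensor train of rank $O(r\varepsilon^{-5}\log^4(Nr/\varepsilon))$ that satisfies \eqref{eq:main}. This covers, at the same time, the norms $\max_kw_k\|(\cdot)\uf{k}\|_2$ and $\sum_kw_k\|(\cdot)\uf{k}\|_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take the $N-1$ coordinate vectors as weight vectors and use the triangle inequality for the last claim. For (b), take $L=1$.
\end{proof}

\subsection{Extending a chain}\label{sec:extend}

The next lemma follows the shrinking argument of \cite{CC}. We need a version in which the vectors belong to different cuts and an existing chain is kept at no cost. The number of new directions then depends on $r$ and not on the current dimensions.

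\begin{lemma}\label{lem:sweep}
Let $\sU$ be a left chain, let $R>r$ be an integer, and let $u_i\in\R^{I_1\cdots I_{k_i}}$ for $i=1,\dots,d$, where the $k_i$ are cuts. One can construct a left chain $\sU'={}$\textsc{Extend}$(\sU,(u_i),R)$ with $\sU\subseteq\sU'$ and $\dim\sU_k'\le\dim\sU_k+R$ such that, for every $\cX\in\TT_r$ and $\sU^*=\sU+\sU^{\cX}$,
\begin{equation}\label{eq:sweep}
\Big(1-\frac rR\Big)\sum_i\|(\Id-P'_{k_i})u_i\|^2\le\sum_i\|(\Id-P^*_{k_i})u_i\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x=(x_i)$ be any family of vectors of the same sizes as $u=(u_i)$. Reshape each $x_i$ with $k_i\ge k$ into a matrix with $I_1\cdots I_k$ rows, and let $\Omega_k(x)$ consist of these matrices side by side.

Put $K_0=1$. For $k=1,\dots,N-1$, define
\[
J_k=K_{k-1}\otimes\Id,\qquad C_k=(\Id-P_k)J_k\Omega_k(u)\Omega_k(u)^\top J_k^\top(\Id-P_k).
\]
Let $\theta_k$ be the $(R+1)$-st largest eigenvalue of $C_k$, or zero if there is none. Let $\psi_k(y)=(1-\theta_k/y)^{1/2}$ for $y>\theta_k$ and $\psi_k(y)=0$ otherwise. Put
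\[
F_k=P_k+\psi_k(C_k),\qquad K_k=F_kJ_k,\qquad M_k=K_k^\top K_k,\qquad \sU_k'=\range M_k.
\]
The matrix $F_k$ satisfies $0\preceq F_k\preceq\Id$, is the identity on $\sU_k$, and has rank at most $\dim\sU_k+R$. With $M_0=1$, it follows that $0\preceq M_k\preceq M_{k-1}\otimes\Id\preceq\Id$. Thus $\sU'$ is a left chain of the stated dimensions, and $M_k\preceq P_k'$. By induction, $J_k$ and $K_k$ are the identity on $\sU_k$. Since $M_k\preceq\Id$, so is $M_k$, and therefore $\sU\subseteq\sU'$.

Let $\Lambda_k=(\Id-F_k^2)^{1/2}J_k$, so that $\Lambda_k^\top\Lambda_k=M_{k-1}\otimes\Id-M_k$. Telescoping gives two expressions for one positive semidefinite form:
\[
[x,y]:=\sum_ix_i^\top(\Id-M_{k_i})y_i=\sum_k\langle\Lambda_k\Omega_k(x),\Lambda_k\Omega_k(y)\rangle.
\]
The squared singular values of $\Lambda_k\Omega_k(u)$ are the eigenvalues of $C_k$ clipped at $\theta_k$. Hence $\|\Lambda_k\Omega_k(u)\|_2\le R^{-1/2}\|\Lambda_k\Omega_k(u)\|_F$.

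Now take $x_i=P^*_{k_i}u_i$. The columns of $\Omega_k(x)$ lie in $\sU_k+\sU_k^{\cX}$, and $\Lambda_k$ vanishes on $\sU_k$. So $\Lambda_k\Omega_k(x)$ has rank at most $r$, and
\[
|[x,u]|\le\sum_k\sqrt r\,\|\Lambda_k\Omega_k(x)\|_F\|\Lambda_k\Omega_k(u)\|_2\le\sqrt{r/R}\,[x,x]^{1/2}[u,u]^{1/2}.
\]
Completing the square yields $[u-x,u-x]\ge(1-r/R)[u,u]$. Finally, $[u,u]\ge\sum_i\|(\Id-P'_{k_i})u_i\|^2$ and $[u-x,u-x]\le\sum_i\|u_i-x_i\|^2$.
\end{proof}

\subsection{Enrichment across the spectrum}\label{sec:enrich}

Fix a weight vector $w$. The residual of a left chain is
\[
E(\sU)=\bigoplus_kw_k(\Id-P_k)\cA\uf{k}=(\Id-P)D_w(\cA),\qquad P=\bigoplus_kP_k.
\]
If $\sU\subseteq\sU'$, then $E(\sU')=(\Id-P')E(\sU)$, so enlarging a chain never increases a singular value of the residual. Since the residual is block diagonal, we choose each of its singular vectors inside a single block. Algorithm~\ref{alg:enrich} treats the singular values from large indices to small ones.

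\begin{algorithm}[htbp]
\caption{\textsc{Enrich}$(\cA,w,r,\delta)$}\label{alg:enrich}
\begin{algorithmic}[1]
\State Compute $\cY_w$ and $\lambda_w$ as in Lemma~\ref{lem:start}, and put $\sU=\sU^{\cY_w}$.
\State Put $d_t=\lceil(1+\delta)^t\rceil$, $t_0=\lceil\log_{1+\delta}(Nr/\delta)\rceil$, $\gamma=\delta^2/2$ and $\eta=\delta^2\lambda_w^2/(25Nr\,t_0d_{t_0}^2)$.
\For{$t=t_0-1,\dots,0$}
\State Put $d=d_t$ and $\theta=\sigma_{d_{t+1}}(E(\sU))$.
\While{$\sigma_d^2(E(\sU))>\theta^2+\eta$}
\State Let $u_1,\dots,u_d$ be leading left singular vectors of $E(\sU)$.
\State Compute $\sU'={}$\textsc{Extend}$(\sU,(u_i),\lceil r/\gamma\rceil)$.
\State If $\sum_i\|P'u_i\|^2\le\gamma d$, leave the while loop. Otherwise replace $\sU$ by $\sU'$.\label{line:test}
\EndWhile
\EndFor
\State \textbf{return} $\sU$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:enrich}
Let $\cA\notin\TT_r$ and $0<\delta\le1/10$. Algorithm~\ref{alg:enrich} makes $O(\delta^{-3}\log^2(Nr/\delta))$ calls to \textsc{Extend}. It returns a chain $\sU\supseteq\sU^{\cY_w}$ with $\dim\sU_k=O(r\delta^{-5}\log^2(Nr/\delta))$ and
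\[
\|E(\sU)\|_{(m)}\le(1+5\delta)\|D_w(\cA-\cX)\|_{(m)}\qquad\text{for all }m\ge1\text{ and }\cX\in\TT_r.
\]
\end{proposition}

\begin{proof}
\emph{Number of updates.} Note that $\eta>0$ because $\cA\ne\cY_w$. Fix $t$, and for $E=E(\sU)$ put
\[
H=(EE^\top-\theta^2\Id)_+,\qquad\Phi(E)=\log\det(\Id+H/\eta)\ge0.
\]
When the while loop starts, $\rank H<d_{t+1}\le2d$. Also $\|E\|_2\le\lambda_w$, since $E=(\Id-P)D_w(\cA-\cY_w)$. Hence initially $\Phi(E)\le2d\log(1+\lambda_w^2/\eta)$.

An update replaces $E$ by $E'=(\Id-P')E$, and $E'E'^\top\preceq\theta^2\Id+(\Id-P')H(\Id-P')$. The last summand has the same eigenvalues as $H-H^{1/2}P'H^{1/2}$. Monotonicity of eigenvalues and concavity of $\log\det$ give
\[
\Phi(E')\le\log\det\big(\Id+(H-H^{1/2}P'H^{1/2})/\eta\big)\le\Phi(E)-\tr\big(P'H(\eta\Id+H)^{-1}\big).
\]
The $u_i$ are eigenvectors of $H$ with eigenvalues above $\eta$, so $H(\eta\Id+H)^{-1}\succeq\frac12\sum_iu_iu_i^\top$. Each update therefore lowers $\Phi$ by at least $\gamma d/2$. There are at most $4\gamma^{-1}\log(1+\lambda_w^2/\eta)=O(\delta^{-2}\log(Nr/\delta))$ updates for each $t$. The bounds on the number of calls and on the dimensions follow, since $t_0=O(\delta^{-1}\log(Nr/\delta))$ and an update adds at most $\lceil r/\gamma\rceil$ dimensions at each cut.

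\emph{Individual singular values.} Fix $\cX\in\TT_r$ and write $\alpha_i=\sigma_i(D_w(\cA-\cX))$. Since $\rank D_w(\cX)\le(N-1)r$ and $d_{t_0}\ge Nr/\delta$, every chain satisfies
\begin{equation}\label{eq:far}
\sigma_i(E)\le\sigma_i(D_w(\cA))\le\alpha_{i-(N-1)r}\le\alpha_{\lceil(1-\delta)i\rceil}\qquad\text{for }i\ge d_{t_0}.
\end{equation}

Suppose that the while loop is left in Step~\ref{line:test}. Let $\sU^*=\sU+\sU^{\cX}$ and $Z=[u_1,\dots,u_d]$. By \eqref{eq:sweep}, $d-\tr(Z^\top P^*Z)\ge(1-\gamma)^2d$, so $\tr(Z^\top P^*Z)\le\delta^2d$. At most $\delta d$ eigenvalues of $Z^\top P^*Z$ then exceed $\delta$. For $j=\lceil(1-\delta)d\rceil$, this gives $\sigma_j^2((\Id-P^*)Z)\ge1-\delta$. We also have
\[
(\Id-P^*)D_w(\cA-\cX)=(\Id-P^*)E,\qquad EE^\top\succeq\sigma_d^2(E)ZZ^\top.
\]
Consequently $\alpha_j^2\ge\sigma_j^2((\Id-P^*)E)\ge(1-\delta)\sigma_d^2(E)$.

If instead the loop ends because its condition fails, then $\sigma_{d_t}^2(E)\le\theta^2+\eta$. Downward induction on $t$, starting from \eqref{eq:far}, shows that from the end of stage $t$ onward
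\begin{equation}\label{eq:near}
\sigma_{d_t}^2(E)\le(1-\delta)^{-1}\alpha^2_{\lceil(1-\delta)d_t\rceil}+(t_0-t)\eta.
\end{equation}

\emph{Ky Fan norms.} For $1\le i<d_{t_0}$, the largest $t$ with $(1+\delta)^t\le i$ satisfies $t<t_0$ and $(1-\delta)i\le d_t\le i$. Put $a=(1-\delta)^2$. By \eqref{eq:far} and \eqref{eq:near}, the final residual satisfies
\[
\|E\|_{(m)}\le(1-\delta)^{-1/2}\sum_{i\le m}\alpha_{\lceil ai\rceil}+d_{t_0}\sqrt{t_0\eta}.
\]
Here $\sum_{i\le m}\alpha_{\lceil ai\rceil}\le\int_0^m\alpha_{\lceil ay\rceil}\,dy\le a^{-1}\sum_{i\le m}\alpha_i$, and $d_{t_0}\sqrt{t_0\eta}\le\delta\alpha_1$ by Lemma~\ref{lem:start}. The claim follows from $(1-\delta)^{-5/2}\le1+4\delta$.
\end{proof}

\subsection{Gluing the cuts}\label{sec:glue}

We now have a tensor train $\cW_k$ for each cut. The tensor $\cA$ is close to all of them, to each at its own cut, but has high rank. The next theorem replaces it by a low-rank tensor with the same property.

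\begin{theorem}[Gluing]\label{thm:glue}
Let $\sU$ be a left chain and $\sV$ a right chain with $\dim\sU_k+\dim\sV_k\le s$, where $s\ge1$ is an integer. For each $k$, let $(\cW_k)\uf{k}$ have its columns in $\sU_k$ and its rows in $\sV_k$. Let $\cA$ be any tensor, let $\cB_0\in\TT_s$ and $0<\nu\le1/2$, and put $b=\min_k\|(\cA-\cB_0)\uf{k}\|_2$. Then there is a tensor $\cB={}$\textsc{Glue}$(\cA,\cB_0,(\cW_k),\nu)$ of TT rank $O(s\log^2(Ns/\nu))$ such that
\begin{align}
\|(\cB-\cW_k)\uf{k}\|_{(m)}&\le\|(\cA-\cW_k)\uf{k}\|_{(m)}+\nu b\qquad\text{for all }k\text{ and }m,\label{eq:glue1}\\
\|\cA-\cB\|_F&\le\|\cA-\cB_0\|_F+\nu b.\label{eq:glue2}
\end{align}
For data in TT format, $\cB$ can be computed in time polynomial in their size, $s$ and $1/\nu$.
\end{theorem}

\begin{proof}
If $b=0$, take $\cB=\cB_0=\cA$. Otherwise put
\[
\mu=c_0\Big(\frac{\nu}{Ns}\Big)^4,\qquad\ell=\Big\lceil\log_2\frac{2N}{\mu}\Big\rceil,\qquad c=2\sqrt{3s\ell},\qquad\beta=cb.
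\]
For a sufficiently small absolute constant $c_0\in(0,1]$, we have $\ell=O(\log(Ns/\nu))$ and
\begin{equation}\label{eq:mu}
16s\ell^{3/2}\sqrt\mu\le\nu.
\end{equation}
Define the closed convex sets
\[
\mathbb K_j=\{\cZ:\ \|\cZ\uf{j}\|_{(m)}\le\|(\cA-\cW_j)\uf{j}\|_{(m)}\text{ for all }m\}
\]
and the function
\[
f(\cZ)=\frac\mu2\|\cZ\|_F^2+\frac12\sum_{j=1}^{N-1}\operatorname{dist}_F^2(\cB_0+\cZ-\cW_j,\mathbb K_j).
\]
It is $\mu$-strongly convex and has an $N$-Lipschitz gradient. Let $\cD$ be its minimizer and put $\cB^*=\cB_0+\cD$. Let $\cG_j$ be $\cB^*-\cW_j$ minus its projection onto $\mathbb K_j$. The optimality condition is
\begin{equation}\label{eq:opt}
\mu\cD+\sum_j\cG_j=0.
\end{equation}

\emph{Step 1: a Sylvester equation at every cut.} Take an SVD $(\cB^*-\cW_j)\uf{j}=\sum_i\sigma_iu_iv_i^\top$. Let $z$ be the Euclidean projection of $(\sigma_i)$ onto the set of vectors whose $m$ largest absolute entries sum to at most $\|(\cA-\cW_j)\uf{j}\|_{(m)}$ for all $m$. Since $\|X-Y\|_F\ge\|\sigma(X)-\sigma(Y)\|$, the projection onto $\mathbb K_j$ has unfolding $\sum_iz_iu_iv_i^\top$. Replacing $z_i$ by $\min\{|z_i|,\sigma_i\}$ preserves feasibility and does not increase the distance, so $0\le z_i\le\sigma_i$. Put
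\[
S_j=\sum_{\sigma_i>0}\Big(1-\frac{z_i}{\sigma_i}\Big)u_iu_i^\top,\qquad T_j=\sum_{\sigma_i>0}\Big(1-\frac{z_i}{\sigma_i}\Big)v_iv_i^\top.
\]
Both lie between $0$ and $\Id$, and
\begin{equation}\label{eq:two}
(\cG_j)\uf{j}=S_j(\cB^*-\cW_j)\uf{j}=(\cB^*-\cW_j)\uf{j}T_j.
\end{equation}

Fix a cut $k$. We use the first form in \eqref{eq:two} for $j\le k$ and the second for $j>k$. Put $S=\sum_{j\le k}S_j\otimes\Id$ and $T=\sum_{j>k}\Id\otimes T_j$. By \eqref{eq:rule}, the $k$-th unfolding of \eqref{eq:opt} is
\begin{multline*}
\big(S+\tfrac\mu2\Id\big)\cD\uf{k}+\cD\uf{k}\big(T+\tfrac\mu2\Id\big)\\
=\sum_{j\le k}(S_j\otimes\Id)(\cW_j)\uf{k}+\sum_{j>k}(\cW_j)\uf{k}(\Id\otimes T_j)-S(\cB_0)\uf{k}-(\cB_0)\uf{k}T.
\end{multline*}
For $j\le k$ we have $\sV_j\subseteq\R^{I_{j+1}\cdots I_k}\otimes\sV_k$, so all rows of the first sum lie in $\sV_k$. Likewise, all columns of the second sum lie in $\sU_k$. The right-hand side therefore has rank at most $3s$. Both coefficient matrices have eigenvalues in $[\mu/2,N]$. Lemma~\ref{lem:adi} with $n=\ell$ gives, for every $k$,
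\begin{equation}\label{eq:decay}
\|\cD\uf{k}\|_*\le c\|\cD\|_F,\qquad\Big(\sum_{i>3s\ell^2}\sigma_i^2(\cD\uf{k})\Big)^{1/2}\le\frac{\mu}{2N}\|\cD\|_F.
\end{equation}

\emph{Step 2: the constraints nearly hold.} Since $\cA-\cW_j\in\mathbb K_j$, the variational inequality for the projection gives $\langle\cG_j,\cB^*-\cA\rangle\ge\|\cG_j\|_F^2$. Sum over $j$, use \eqref{eq:opt}, and then use \eqref{eq:decay} at the cut that attains $b$:
\begin{equation}\label{eq:boot}
\sum_j\|\cG_j\|_F^2\le\mu\big(\langle\cD,\cA-\cB_0\rangle-\|\cD\|_F^2\big)\le\mu\big(\beta\|\cD\|_F-\|\cD\|_F^2\big).
\end{equation}
Hence $\|\cD\|_F\le\beta$ and $\|\cG_j\|_F\le\sqrt\mu\,\beta$. The first inequality in \eqref{eq:boot} also shows that $\langle\cD,\cA-\cB_0\rangle\ge\|\cD\|_F^2$, and so
\begin{equation}\label{eq:frob}
\|\cA-\cB^*\|_F\le\|\cA-\cB_0\|_F.
\end{equation}

\emph{Step 3: computing the minimizer.} Put $\xi=\sqrt\mu\,\beta/(2N)$ and $R=\lceil(32N^4c/\mu^2)^2\rceil$, and iterate
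\[
\cZ_0=0,\qquad\cZ_{t+1}=\mathrm{TT}_R\big(\cZ_t-N^{-1}\nabla f(\cZ_t)\big).
\]
Let $e_t=\|\cZ_t-\cD\|_F^2$, so that $e_0\le\beta^2$. A gradient step multiplies the squared distance to $\cD$ by at most $1-\mu/N$. If $e_t\le\beta^2$, the tensor being truncated has norm at most $2\beta$. Lemma~\ref{lem:trunc} and \eqref{eq:decay} then give
\[
e_{t+1}\le\Big(1-\frac\mu N\Big)e_t+\frac{4Nc\beta^2}{\sqrt R}\le\Big(1-\frac\mu N\Big)e_t+\frac{\mu\xi^2}{2N}\le\beta^2.
\]
Thus $e_t\le(1-\mu/N)^t\beta^2+\xi^2/2\le\xi^2$ for $t=\lceil(N/\mu)\log(8N^2/\mu)\rceil$. For this $t$, put
\[
\cB=\cB_0+\mathrm{TT}_{3s\ell^2}(\cZ_t).
\]
Its TT rank is at most $4s\ell^2$. By \eqref{eq:decay}, each unfolding of $\cZ_t$ is within Frobenius distance $2\xi$ of a matrix of rank at most $3s\ell^2$. Theorem~\ref{thm:ttsvd} gives
\begin{equation}\label{eq:close}
\|\cB-\cB^*\|_F\le\xi+2\xi\sqrt{N-1}\le\sqrt\mu\,\beta.
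\end{equation}

Each iteration takes polynomial time. Indeed, $\cW_j\in\TT_s$, so $\cB_0+\cZ_t-\cW_j\in\TT_{R+2s}$. Its projection onto $\mathbb K_j$ is obtained by orthogonalizing the cores toward cut $j$ and changing the singular values there, which increases no rank. The vector $\sigma-z$ is the proximal map of a sorted $\ell_1$ norm at $\sigma$, and it is computed exactly by isotonic regression \cite{Bogdan}.

\emph{Step 4: conclusion.} Inequality \eqref{eq:glue2} follows from \eqref{eq:mu}, \eqref{eq:frob} and \eqref{eq:close}. By Step 2 and \eqref{eq:close}, $\cB-\cW_k$ is within Frobenius distance $2\sqrt\mu\,\beta$ of $\mathbb K_k$. For $m\le5s\ell^2$, this implies
\[
\|(\cB-\cW_k)\uf{k}\|_{(m)}-\|(\cA-\cW_k)\uf{k}\|_{(m)}\le2\sqrt{m\mu}\,\beta\le16s\ell^{3/2}\sqrt\mu\,b\le\nu b.
\]
Since $(\cB-\cW_k)\uf{k}$ has rank at most $5s\ell^2$, \eqref{eq:glue1} follows for larger $m$ as well.
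\end{proof}

\subsection{Proof of the error bound and computational complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\cA\notin\TT_r$. Proposition~\ref{prop:enrich} gives $s=O(Lr\delta^{-5}\log^2(Nr/\delta))$, and Theorem~\ref{thm:glue} then gives the rank bound. Fix $\cX\in\TT_r$ and one of the weight vectors $w$, and write $F=D_w(\cA-\cX)$.

We first bound the quantity $b$ of Theorem~\ref{thm:glue}. Since $\sU\supseteq\sU^{\cY_w}$, the tensor $\cZ=\cB_0-\cY_w$ is the orthogonal projection of $\cA-\cY_w$ onto $\sU_{N-1}\otimes\R^{I_N}$. In particular, $\cZ\in\TT_s$. Using a cut with $w_k=1$, we get $\|\cZ\|_F^2=\langle\cZ,\cA-\cY_w\rangle\le\sqrt s\,\|\cZ\|_F\lambda_w$, and hence $b\le(1+\sqrt s)\lambda_w$. Lemma~\ref{lem:start} and the choice of $\nu$ give
\begin{equation}\label{eq:small}
N\nu b\le\delta\|F\|_2.
\end{equation}

Next, let $E=\bigoplus_kw_k(\cA-\cW_k)\uf{k}$. We have
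\[
(\cA-\cW_k)\uf{k}=(\Id-P_k)\cA\uf{k}+P_k\cA\uf{k}(\Id-Q_k).
\]
The bound of Proposition~\ref{prop:enrich} remains valid for larger chains, and by symmetry it holds for right chains. Hence $\|E\|_{(m)}\le2(1+5\delta)\|F\|_{(m)}$.

The Ky Fan norm of a direct sum satisfies $\|\bigoplus_kX_k\|_{(m)}=\max\sum_k\|X_k\|_{(m_k)}$, where the maximum is over nonnegative integers $m_k$ with sum $m$. Thus \eqref{eq:glue1} and \eqref{eq:small} give
\[
\Big\|\bigoplus_kw_k(\cB-\cW_k)\uf{k}\Big\|_{(m)}\le\|E\|_{(m)}+\delta\|F\|_2.
\]
The matrix $D_w(\cA-\cB)$ is the difference of $E$ and this direct sum. Therefore
\[
\|D_w(\cA-\cB)\|_{(m)}\le(4+21\delta)\|F\|_{(m)}\qquad\text{for all }m,
\]
and \eqref{eq:main} follows from Ky Fan's dominance theorem.

For the Frobenius norm, Step 4 of Algorithm~\ref{alg:main} and Lemma~\ref{lem:sweep} give $\|\cA-\cB_0\|_F^2\le(1-\delta^2/2)^{-1}\|\cA-\cX\|_F^2$. Together with \eqref{eq:glue2}, \eqref{eq:small} and $\|F\|_2\le\|\cA-\cX\|_F$, this yields $\|\cA-\cB\|_F\le(1+2\delta)\|\cA-\cX\|_F$.

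It remains to check that no large matrix has to be formed. A chain is stored through orthonormal TT cores. Sums of chains, projections of tensor trains onto chains, and SVDs of unfoldings of tensor trains reduce to contractions and orthogonalizations of cores \cite{Oseledets}. The vectors passed to \textsc{Extend} lie in the chain $\sU+\sU^{\cA}$. Inside \textsc{Extend}, we have $\sU_k\subseteq\range J_k$. So the ranges of $C_k$, $F_k$ and $K_k$ lie in $\range(K_{k-1})\otimes\R^{I_k}$. The ranges of $K_k$ and of $K_k^\top$ thus form left chains of polynomial dimension, and the matrices of $C_k$ and $K_k$ in the corresponding bases are obtained by contracting cores. Proposition~\ref{prop:enrich} bounds the number of calls, and Theorem~\ref{thm:glue} bounds the cost of the last step.
\end{proof}

Table~\ref{tab:compare} compares the guarantees. The last column refers to all unitarily invariant norms of all unfoldings at once.

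\begin{table}[htbp]
\centering
\caption{Output ranks and approximation factors. Here $\tilde O$ hides logarithms.}\label{tab:compare}
\begin{tabular}{cccc}
\hline
Method & Rank & Frobenius norm & All norms and cuts\\
\hline
TT-SVD \cite{Oseledets} & $r$ & $\sqrt{N-1}$ & $\Omega(\sqrt{Nr})$, Proposition~\ref{prop:sweeps}\\
Sketching \cite{MWZ} & $\tilde O(Nr/\varepsilon)$ & $1+\varepsilon$ & not considered\\
Shrinking sweep \cite{CC} & $O(r/\varepsilon)$ & $1+\varepsilon$ & not considered\\
TT-EG & $\tilde O(Nr/\varepsilon^5)$ & $1+\varepsilon$ & $4+\varepsilon$\\
\hline
\end{tabular}
\end{table}

\section{Synthetic Examples}\label{sec:examples}

In this section we analyze explicit tensors. We call $\cB$ a \emph{$C$-universal approximation} of $\cA$ for rank $r$ if \eqref{eq:intro} holds with $C$ in place of $4+\varepsilon$ for all cuts and all unitarily invariant norms. The first two results restrict every such approximation, however it is computed.

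\subsection{Examples on noise-free data}

\subsubsection{The rank is optimal up to logarithms}

\begin{theorem}\label{thm:lower}
Let $N\ge3$, $C\ge1$, $\kappa=\lceil6C\rceil$ and $r\ge\kappa^2$. There is a tensor of order $N$ all of whose $C$-universal approximations for rank $r$ satisfy
\[
\rtt(\cB)\ge\frac{(N-2)\,r}{2(C+1)}\Big\lfloor\frac{\log r}{2\log\kappa}\Big\rfloor.
\]
\end{theorem}

\begin{proof}
Given positive integers $\rho_1,\dots,\rho_{N-1}$, put $\rho_0=\rho_N=1$ and let mode $n$ be $\R^{\rho_{n-1}}\otimes\R^{\rho_n}$. Place the vector $\rho_k^{-1/2}\sum_{i\le\rho_k}e_i\otimes e_i$ across each cut $k$ and take the tensor product. The resulting tensor has norm one, and its $k$-th unfolding has $\rho_k$ nonzero singular values, all equal to $\rho_k^{-1/2}$.

Put $h=\lfloor\log r/(2\log\kappa)\rfloor$. For $2\le j\le N-1$ and $0\le t<h$, let $\cX_{j,t}\in\TT_r$ be this tensor with $\rho_j=\kappa^{2t}$ and all other $\rho_k$ equal to $r$. Place these tensors on disjoint index sets in every mode, and let $\cA$ be their sum. Every unfolding of $\cA$ is the direct sum of their unfoldings, up to zero rows and columns.

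Fix $j$ and $t$, and let $m=\kappa^{2t}$. The matrix $(\cA-\cX_{j,t})\uf{j}$ has $\kappa^{2t'}$ singular values equal to $\kappa^{-t'}$ for each $t'<t$. All the others are at most $\kappa^{-t-1}$. Hence
\[
\|(\cA-\cX_{j,t})\uf{j}\|_{(m)}\le\sum_{t'<t}\kappa^{t'}+\kappa^{t-1}\le3\kappa^{t-1}.
\]
For a $C$-universal $\cB$, von Neumann's trace inequality gives
\[
\langle\cA-\cB,\cX_{j,t}\rangle\le\kappa^{-t}\|(\cA-\cB)\uf{j}\|_{(m)}\le3C/\kappa\le1/2.
\]
So $\langle\cB,\cX_{j,t}\rangle\ge1/2$, and summing gives $\langle\cB,\cA\rangle\ge(N-2)h/2$.

On the other hand, $\|\cA\uf{1}\|_2=r^{-1/2}$, and comparison with $\cX=0$ gives $\|\cB\uf{1}\|_2\le(C+1)r^{-1/2}$. Thus $\langle\cB,\cA\rangle\le(C+1)r^{-1}\rank\cB\uf{1}$, which proves the claim.
\end{proof}

\subsubsection{The constant cannot tend to one}

\begin{proposition}\label{prop:constant}
For every $C<\sqrt5/2$ and every $R$, there is a tensor of order four with no $C$-universal approximation for rank $1$ in $\TT_R$.
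\end{proposition}

\begin{proof}
In $\R^{n+1}\otimes\R^{n+1}$, let $e=e_0\otimes e_0$ and $f=n^{-1/2}\sum_{i=1}^ne_i\otimes e_i$. Define $\cA$ by $\cA\uf{2}=ef^\top+fe^\top+ff^\top$. In the basis $e,f$, the error at cut $2$ of the rank-one tensor $-xe_0^{\otimes4}$ is
\[
M(x)=\begin{pmatrix}x&1\\1&1\end{pmatrix},\qquad\text{with }\|M(1)\|_*=2\text{ and }\|M(-1)\|_2=\sqrt2.
\]
Suppose that $\cB\in\TT_R$ is $C$-universal. Comparison with zero gives $\|\cB\|_F\le(1+C)\sqrt3$. We have $\cB\uf{2}=(\Pi\otimes\Id)\cB\uf{2}$ for an orthogonal projector $\Pi$ of rank at most $R$, and $\|(\Pi\otimes\Id)f\|^2\le R/n$. Thus $\|f^\top\cB\uf{2}\|=O(\sqrt{R/n})$, and likewise $\|\cB\uf{2}f\|=O(\sqrt{R/n})$.

The compression of $(\cA-\cB)\uf{2}$ to the span of $e$ and $f$ is therefore $M(x)+O(\sqrt{R/n})$ for some $x$. If $x\le0$, then $\|M(x)\|_*=\sqrt{(1-x)^2+4}\ge\sqrt5>2C$. If $x\ge0$, then $\|M(x)\|_2\ge(1+\sqrt5)/2>\sqrt2\,C$. Both cases are impossible for large $n$.
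\end{proof}

\subsection{Examples on noisy data}

Finally, we show that the existing sweeps cannot replace Algorithm~\ref{alg:main}, even if their rank is increased arbitrarily. The methods TT-rSVD, TT-rSI and TT-rBKI considered in \cite{Yu} draw a Gaussian matrix $\Omega$ with $R+p$ columns, where $R$ is the output rank and $p$ the oversampling parameter. They choose the columns of the first core in the span of the matrices $(AA^\top)^jA\Omega$, $0\le j\le q$, where $A=\cA\uf{1}$.

\begin{proposition}\label{prop:sweeps}
Let $R\ge r\ge3$. In each of the following cases, there is a tensor $\cA=\cX+\cE$ with $\cX\in\TT_r$ and $\|\cE\uf{k}\|_2=1$ for all $k$ on which the output $\cB$ has the stated error.
\begin{enumerate}
\item[(a)] For TT-SVD with rank $R$ and any $N\ge3$, $\|(\cA-\cB)\uf{N-1}\|_2=\frac12\sqrt{(r-2)\lfloor(N-1)/2\rfloor}$.
\item[(b)] For the three randomized methods with $N=3$ and any $p$ and $q$, $\mathbb E\|(\cA-\cB)\uf{2}\|_2^2\ge r/2$.
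\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let each mode have the orthonormal basis $e,f_1,\dots,f_{r-2},g_1,\dots,g_{R-1}$. Put $h=\lfloor(N-1)/2\rfloor$ and
\[
\cZ_j=\frac12\sum_{i=1}^{r-2}e^{\otimes(2j-2)}\otimes f_i\otimes f_i\otimes e^{\otimes(N-2j)},\qquad\cX=2e^{\otimes N}+\sum_{j=1}^h\cZ_j,\qquad\cE=\sum_{i=1}^{R-1}g_i^{\otimes N}.
\]
At most one $\cZ_j$ has its pair $f_i\otimes f_i$ across a given cut, and the other terms of $\cX$ together have rank at most two there. Hence $\cX\in\TT_r$.

Suppose that the sweep has removed exactly $\cZ_1,\dots,\cZ_{j-1}$ when it reaches cut $2j-1$. The nonzero rows of the current unfolding are orthogonal. One has norm at least $2$, there are $R-1$ of norm $1$, and the $r-2$ rows of $\cZ_j$ have norm $1/2$. So the sweep removes exactly $\cZ_j$. At all other cuts the current rank is $R$, and nothing is removed. The error is $\sum_j\cZ_j$. Its last unfolding has rank one, so its spectral norm equals its Frobenius norm $\frac12\sqrt{(r-2)h}$.

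(b) Let $n=2(R+p)$. In $\R^{n\times n\times(n+1)}$, put $\cX=\sum_{i=1}^re_i\otimes e_i\otimes e_0$ and $\cE=\sum_{i=r+1}^ne_i\otimes e_i\otimes e_i$. Then $AA^\top=\Id$, so for every $q$ the first core lies in $\range(A\Omega)$. This is a uniformly distributed subspace of dimension $n/2$. Let $P$ be its projector. The column of $(\cA-\cB)\uf{2}$ indexed by $e_0$ has squared norm at least $\sum_{i\le r}\|(\Id-P)e_i\|^2$, whose expectation is $r/2$.
\end{proof}

On these tensors, the approximation of Corollary~\ref{cor:main}(b) with $w=(1,\dots,1)$ has spectral error at most $4+\varepsilon$ at every cut, with a rank bound that does not depend on $R$.

\section{Conclusion}\label{sec:con}

We proved that every tensor has one tensor train approximation that competes, within a constant factor, with all rank-$r$ tensor trains in all unitarily invariant norms of all unfoldings. For a fixed factor above $4$ and large $r$, the rank needed in the worst case lies between $\Omega(Nr\log r)$ and $O(Nr\log^4(Nr))$, and the upper bound is attained in polynomial time. In particular, a low-rank tensor train can be recovered to within a constant times the noise level at every cut, with no assumption on the noise or on singular value gaps.

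The best constant, which lies between $\sqrt5/2$ and $4$, and the exact power of the logarithm remain open. The polynomial bounding the running time has high degree, and we have not tested the method numerically. Our analysis uses exact SVDs. Replacing them by randomized block Krylov iteration is a natural next step for large dense data.

\begin{thebibliography}{99}
\bibitem{BT} B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017).
\bibitem{Bengua} J. A. Bengua, H. N. Phien, H. D. Tuan and M. N. Do, Efficient tensor completion for color image and video recovery: low-rank tensor train, IEEE Trans. Image Process. 26 (2017).
\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{Bogdan} M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Cand\`es, SLOPE: adaptive variable selection via convex optimization, Ann. Appl. Stat. 9 (2015).
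\bibitem{Budzinskiy} S. Budzinskiy, Entrywise tensor-train approximation of large tensors via random embeddings, arXiv:2403.11768 (2024).
\bibitem{Cazeaux} P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano, Linear-scaling tensor train sketching, arXiv:2603.11009 (2026).
\bibitem{CC} C. Cedillo Vayson de Pradenne and J. Cotler, Proper agnostic learning of matrix product states and tree tensor networks, arXiv:2609.30148 (2026).
\bibitem{AMEn} S. V. Dolgov and D. V. Savostyanov, Alternating minimal energy methods for linear systems in higher dimensions, SIAM J. Sci. Comput. 36 (2014).
\bibitem{EY} C. Eckart and G. Young, The approximation of one matrix by another of lower rank, Psychometrika 1 (1936).
\bibitem{Fazel} M. Fazel, H. Hindi and S. P. Boyd, Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices, Proc. American Control Conference (2003).
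\bibitem{Goel} A. Goel and A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, Algorithmica 44 (2006).
\bibitem{HKT} W. Hackbusch, B. N. Khoromskij and E. E. Tyrtyshnikov, Approximate iterations for structured matrices, Numer. Math. 109 (2008).
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011).
\bibitem{Huber} B. Huber, R. Schneider and S. Wolf, A randomized tensor train singular value decomposition, in Compressed Sensing and its Applications, Birkh\"auser, 2017.
\bibitem{Kolda} T. G. Kolda and B. W. Bader, Tensor decompositions and applications, SIAM Rev. 51 (2009).
\bibitem{Liberty} E. Liberty, Simple and deterministic matrix sketching, Proc. ACM SIGKDD (2013).
\bibitem{MWZ} A. V. Mahankali, D. P. Woodruff and Z. Zhang, Near-linear time and fixed-parameter tractable algorithms for tensor decompositions, arXiv:2207.07417 (2022).
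\bibitem{Mirsky} L. Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math. 11 (1960).
\bibitem{Musco} C. Musco and C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, Advances in Neural Information Processing Systems 28 (2015).
\bibitem{Oseledets} I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011).
\bibitem{Penzl} T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case, Systems Control Lett. 40 (2000).
\bibitem{ST} T. Shi and A. Townsend, On the compressibility of tensors, SIAM J. Matrix Anal. Appl. 42 (2021).
\bibitem{Yu} G. Yu, J. Feng, Z. Chen, X. Cai and L. Qi, A randomized block Krylov method for tensor train approximation, arXiv:2308.01480 (2023).
\bibitem{Zhou} Y. Zhou, A. R. Zhang, L. Zheng and Y. Wang, Optimal high-order tensor SVD via tensor-train orthogonal iteration, arXiv:2010.02482 (2020).
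\end{thebibliography}

\end{document}
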